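# Sharp backward error bounds for polynomial constructions of ℓ-ifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block minimal bases ℓ-ifications reduce an $n\times n$ matrix polynomial of grade $d$ to one of grade $\ell<d$ whenever $\ell$ divides $nd$. We ask how much such a reduction must amplify small relative backward errors, measured in the Frobenius norm over the complex field. For constructions that depend polynomially on the coefficients and are applied to inputs of unit norm, we prove that the best worst-case amplification is
$$\frac{\sqrt n\,d^2}{\ell\sqrt{d-\ell}}$$
up to absolute constants, for all admissible $n,d,\ell$. An explicit block minimal bases ℓ-ification attains this order, for regular and singular inputs alike. We also show that a non-polynomial choice of the minimal bases gives amplification $O\big(d^{3/2}\log d/\sqrt{\ell(d-\ell)}\big)$, independently of the size. In the worst case, this second bound has optimal order among all strong ℓ-ifications when $\ell$ is fixed. It is optimal up to the logarithm when $d\ge\max\{2\ell,\ell\ln d\}$.

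## 1. Introduction

The eigenstructure of a matrix polynomial $P(\lambda)$ of grade $d$ is usually computed from a larger matrix polynomial $L(\lambda)$ of lower grade $\ell$. If $L$ has the same finite and infinite elementary divisors as $P$, and equally many left and right minimal indices, it is called a *strong ℓ-ification* of $P$ [1]. De Terán, Dopico and Van Dooren [3] constructed strong ℓ-ifications of $m\times n$ polynomials whenever $\ell$ divides $md$ or $nd$. Dopico, Pérez and Van Dooren [6] placed that construction, and most others in use, in the family of *block minimal bases ℓ-ifications*. This family has many free parameters, and its backward error analysis was proposed in [6] as future work.

A backward stable eigensolver applied to $L$ returns the eigenstructure of a nearby $L+\Delta L$. One wants this to be the eigenstructure of some $P+\Delta P$ with
$$\frac{\|\Delta P\|}{\|P\|}\le\kappa\,\frac{\|\Delta L\|}{\|L\|}$$
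and a small *amplification* $\kappa$. For $\ell=1$, results of this kind go back to [13]. For suitably scaled block Kronecker pencils, the bounds in [5] have order $d^3\sqrt{m+n}$, or $d^{3/2}\sqrt{m+n}$ if there is only one minimal basis block. Van Dooren and Dopico [14] treated the ℓ-ifications of [3], with constants expressed through Sylvester matrices of the chosen bases. Conditioning of eigenvalues when $\ell$ divides $d$ is studied in [10], and coefficientwise errors of individual eigenpairs of pencils in [11]. These analyses concern given families. To our knowledge, the smallest amplification achievable at a prescribed $\ell$ has not been determined.

We obtain three results. Put
$$\Gamma=\Gamma(n,d,\ell):=\frac{\sqrt n\,d^2}{\ell\sqrt{d-\ell}}.$$

First, we give a block minimal bases ℓ-ification that depends affinely on $P$ and has $\kappa\le35\,\Gamma$ for all $P$ of unit norm (Theorem 3.3). Its minimal bases are zigzag matrices of the kind introduced in [2].

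Second, we prove that every construction for complex $n\times n$ polynomials that depends polynomially on the coefficients has worst-case amplification at least $\Gamma/512$ on inputs of unit norm (Theorem 5.2). This is our main result. It covers all companion forms [1], all generalized companion forms [4], and all constructions of [6] with fixed minimal bases and a $(1,1)$ block polynomial in $P$. Hence no polynomial formula improves on the family of [6] by more than an absolute constant. The optimum is not monotone in $\ell$: it has order $\sqrt n\,d^{3/2}$ at $\ell=1$, order $\sqrt{nd}$ at $\ell=2d/3$, and order $\sqrt n\,d$ at $\ell=d-1$, when these values are admissible.

Third, we show that the hypothesis of polynomial dependence is needed. Adapting the bases to $P$ gains the square root of the size of $L$, up to a logarithm (Theorem 6.1). We complement this with lower bounds valid for every strong ℓ-ification of two explicit polynomials (Theorem 6.2).

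Section 2 fixes the notation, and Section 3 contains the construction. Section 4 proves an inequality for minimal bases, from which Section 5 derives the main lower bound. Section 6 treats arbitrary ℓ-ifications.

## 2. Definitions, notation, and auxiliary results

All matrices are complex. A matrix polynomial has *grade* $d$ if its degree is at most $d$, and then $\mathrm{rev}_dP(\lambda)=\lambda^dP(1/\lambda)$. A polynomial $L$ of grade $\ell$ is a strong ℓ-ification of $P$ if $L$ and $\mathrm{rev}_\ell L$ are unimodularly equivalent to $I_s\oplus P$ and $I_s\oplus\mathrm{rev}_dP$, respectively, for some $s$.

The Index Sum Theorem [1] states that the degrees of all finite and infinite elementary divisors, together with all minimal indices, add up to the grade times the normal rank. In particular, a strong ℓ-ification of a regular $n\times n$ polynomial has size $nd/\ell$. Throughout the paper,
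$$1\le\ell<d,\qquad \ell\mid nd,\qquad q:=\frac{nd}{\ell},\qquad s:=q-n=\frac{n(d-\ell)}{\ell}.$$

Integrals are over the unit circle $\mathbb T$ with normalized measure. For a matrix Laurent polynomial $Q=\sum_iQ_i\lambda^i$ we write
$$\|Q\|^2=\sum_i\|Q_i\|_F^2=\int\|Q(x)\|_F^2 .$$
The projection $\Pi_+$ keeps the nonnegative powers of a Laurent or Fourier series, and $\Pi_-=I-\Pi_+$.

**Definition 2.1.** Let $L$ be a strong ℓ-ification of $P\neq0$. For $\Delta L$ of grade $\ell$, let $\beta(\Delta L)\in[0,\infty]$ be the infimum of $\|\Delta P\|$ over all $\Delta P$ of grade $d$ such that $L+\Delta L$ is a strong ℓ-ification of $P+\Delta P$. The *amplification* is
$$\kappa(L,P):=\frac{\|L\|}{\|P\|}\,\limsup_{\Delta L\to0}\frac{\beta(\Delta L)}{\|\Delta L\|}.$$

This definition imposes no condition on the values of the minimal indices, which makes lower bounds stronger. The perturbations $\Delta P$ in our upper bounds will also have the correct minimal indices.

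**Definition 2.2.** A *polynomial template* assigns to every $n\times n$ polynomial $P$ of grade $d$ a $q\times q$ strong ℓ-ification $L_P$, whose coefficients have entries that are polynomials in the entries of $P_0,\dots,P_d$.

If $P\mapsto L_P$ is a template, so is $P\mapsto EL_{tP}F$ for fixed $t\ne0$ and invertible $E,F$. A lower bound for all templates on the sphere $\|P\|=1$ therefore accounts for every fixed scaling.

By Forney's criterion [7], a matrix polynomial of grade $j$ is a minimal basis with all row degrees $j$ if and only if its coefficient of $\lambda^j$ and its values at all points of $\mathbb C$ have full row rank. This condition is open, by compactness of the Riemann sphere. Such a basis and its reversal have polynomial right inverses. Minimal bases $K$ and $N$ of sizes $s\times q$ and $n\times q$ are *dual* if $KN^T=0$. We need the following case of [6, Theorems 4.2 and 6.2]; see also [3].

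**Theorem 2.3.** *Let $K$ and $N$ be dual minimal bases whose row degrees are all $\ell$ and all $d-\ell$, respectively. For every $m\times q$ polynomial $M$ of grade $\ell$, the polynomial $\left[\begin{smallmatrix}M\\K\end{smallmatrix}\right]$ is a strong ℓ-ification of $MN^T$, taken with grade $d$. Its left minimal indices are those of $MN^T$, and its right minimal indices are those of $MN^T$ increased by $d-\ell$.*

We use two standard norm inequalities. The *Schur test* says that a matrix with entries of modulus at most one, with at most $r$ nonzero entries in each row and $c$ in each column, has spectral norm at most $\sqrt{rc}$. For operators of finite rank, Horn's inequality for the singular values of a product [9, §3.3], followed by Hölder's inequality, gives
$$\sum_i\sigma_i(\mathcal A_1\mathcal A_2\mathcal A_3)^{2/3}\le\big(\|\mathcal A_1\|_{\rm HS}\|\mathcal A_2\|_{\rm HS}\|\mathcal A_3\|_{\rm HS}\big)^{2/3},\tag{2.1}$$
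where HS denotes the Hilbert–Schmidt norm.

The next lemma is the usual comparison of eigenvalue condition numbers; compare [12].

**Lemma 2.4.** *Let $L$ be a strong ℓ-ification of a regular $P$, and let $x\in\mathbb T$ be a semisimple eigenvalue. If $R_P$ and $R_L$ are the residues of $P^{-1}$ and $L^{-1}$ at $x$, then*
$$\kappa(L,P)\ge\sqrt{\frac\ell d}\;\frac{\|L\|}{\|P\|}\,\frac{\|R_L\|_2}{\|R_P\|_2}.$$

*Proof.* Choose unit vectors with $v^*R_Lu=\|R_L\|_2$. Let $f=(\ell+1)^{-1/2}\sum_{i=0}^\ell(\lambda/x)^i$ and $\Delta L=\delta fuv^*$, so that $\|\Delta L\|=\delta$. Then $\det(L+\Delta L)=(1+\delta fv^*L^{-1}u)\det L$. The implicit function theorem, applied to $(\lambda-x)(1+\delta fv^*L^{-1}u)$, gives an eigenvalue
$$x_\delta=x-\delta\sqrt{\ell+1}\,\|R_L\|_2+O(\delta^2)$$
of $L+\Delta L$. If $x_\delta$ is an eigenvalue of $P+\Delta P$, then
$$1\le\|P(x_\delta)^{-1}\|_2\|\Delta P(x_\delta)\|_2\le(1+o(1))\frac{\|R_P\|_2}{|x_\delta-x|}\sqrt{d+1}\,\|\Delta P\|.$$
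The claim follows because $(\ell+1)/(d+1)\ge\ell/d$. ∎

## 3. Constructing an optimal block minimal bases ℓ-ification

In this section $P$ is $m\times n$, with $m$ arbitrary, and
$$\epsilon=d-\ell,\qquad\gamma=\gcd(d,\ell),\qquad r=2d/\ell,\qquad c=2d/\epsilon .$$

### 3.1. The dual minimal bases

Suppose first that $n=\ell/\gamma$, so that $s=\epsilon/\gamma$ and $n\epsilon=s\ell=\operatorname{lcm}(\epsilon,\ell)$. Let $t_1<\dots<t_q$ be the points of $[0,n\epsilon]$ that are multiples of $\epsilon$ or of $\ell$. Put
$$\mathcal I_a=[(a-1)\epsilon,a\epsilon]\quad(1\le a\le n),\qquad\mathcal J_b=[(b-1)\ell,b\ell]\quad(1\le b\le s).$$
No interior point of $[0,n\epsilon]$ is a common multiple. Hence each $\mathcal I_a\cap\mathcal J_b$ is empty or equals some $[t_j,t_{j+1}]$. Define matrices $N$, $K$ and $T$ by the nonzero entries
$$\begin{aligned}
N_{aj}&=\lambda^{t_j-(a-1)\epsilon}&&\text{if }t_j\in\mathcal I_a,\\
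K_{bj}&=(-1)^j\lambda^{b\ell-t_j}&&\text{if }t_j\in\mathcal J_b,\\
T_{ab}&=(-1)^j\lambda^{(a-1)\epsilon-b\ell}&&\text{if }\mathcal I_a\cap\mathcal J_b=[t_j,t_{j+1}].
\end{aligned}$$
Every admissible $n$ is a multiple of $\ell/\gamma$, and in general we take direct sums of copies of these matrices.

The zigzag matrices $K$ and $N$ are in echelon form at every $\lambda\neq0$. The rows of their constant coefficients, and of their leading coefficients, are distinct signed unit vectors. Each entry of $KN^T$ is an empty sum or a sum of two opposite terms. Thus $K$ and $N$ are dual minimal bases with row degrees $\ell$ and $\epsilon$.

The powers occurring in $T$ are among $-\gamma,-2\gamma,\dots,-(d-\gamma)$. Set
$$G_+=\Pi_+(TK),\qquad G_-=-\Pi_-(TK),\qquad M=PG_+-\Pi_+(PT)K.\tag{3.1}$$

**Lemma 3.1.** *The following statements hold.*

*(a) $M$ is a polynomial of grade $\ell$, and $MN^T=P$.*

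*(b) There is a linear map $R\mapsto X(R)$, from $s\times n$ polynomials of grade $d$ to $q\times n$ polynomials of grade $\epsilon$, such that*
$$KX(R)=R,\qquad MX(R)=P\,\Pi_+(TR)-\Pi_+(PT)R.$$

*(c) The nonzero entries of $T$ and $G_+$ are signed powers of $\lambda$. The matrix $T$ has at most $r$ of them per row and $c$ per column, and $G_+$ has at most $c$ per row and per column. Moreover, $\|K\|^2\le2q$, and $\|K(x)\|_2^2\le3c$ on $\mathbb T$.*

*(d) $\|YN^T\|\le\sqrt6\,\|Y\|$ for every $Y$ of grade $\ell$ with $q$ columns.*

*Proof.* **Part (a).** The entry $(TK)_{aj}$ is a multiple of $\lambda^{(a-1)\epsilon-t_j}$. If $t_j$ is interior to $\mathcal I_a$, it consists of two terms that cancel. If $t_j=(a-1)\epsilon$, it equals $1$. Therefore $G_+(0)=N(0)$, and $G_-$ has only powers $\le-\epsilon$.

Since $G_+-G_-=TK$, we have $G_+N^T=G_-N^T$. The left side is a polynomial and the right side has no positive powers, so both equal $N(0)N(0)^T=I_n$. This gives $MN^T=P$. The second expression $M=PG_-+\Pi_-(PT)K$ shows that the polynomial $M$ has degree at most $\ell$.

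**Part (b).** The square matrices $\left[\begin{smallmatrix}K\\G_\pm\end{smallmatrix}\right]$ are invertible over $\mathbb C(\lambda)$, because $\ker K$ is the range of $N^T$. So there are unique $H_\pm$ with $KH_\pm=I_s$ and $G_\pm H_\pm=0$. For any right inverse $H$ of $K$, they are given by $H_\pm=H-N^TG_\pm H$.

Choosing $H$ polynomial shows that $H_+$ is polynomial. A polynomial right inverse of $\mathrm{rev}_\ell K$ yields an $H$ with only powers $\le-\ell$, so $H_-$ has only such powers. By uniqueness, $H_-=H_++N^TT$. Define
$$X(R)=H_+R+N^T\Pi_+(TR)=H_-R-N^T\Pi_-(TR).$$
The two expressions show that $X(R)$ is a polynomial of grade $\epsilon$. It satisfies $KX(R)=R$ and $G_+X(R)=\Pi_+(TR)$, and (3.1) gives the formula for $MX(R)$.

**Part (c).** Each $\mathcal I_a$ meets at most $\epsilon/\ell+2\le r$ intervals $\mathcal J_b$. Each $\mathcal J_b$ meets at most $\ell/\epsilon+2\le c$ intervals $\mathcal I_a$. This proves the claim for $T$.

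The entry $(G_+)_{aj}$ can be nonzero only if $[t_j,t_{j+1}]$ lies in the first $\mathcal J_b$ that meets $\mathcal I_a$, and then it consists of one term. This proves the claim for $G_+$.

Finally, $K$ has at most $2$ nonzero entries per column and at most $c+1\le3c/2$ per row.

**Part (d).** Each scalar coefficient of $Y$ contributes to at most two coefficients of $YN^T$. A coefficient of $YN^T$ has one term for each $t_j$ in the intersection of some $\mathcal I_a$ with a closed interval of length $\ell$. That intersection contains at most two multiples of $\epsilon$ and two of $\ell$. If it contains two of each, both pairs are its endpoints. So there are at most three terms, and the Schur test applies. ∎

**Example 1.** Let $d=3$, $\ell=n=2$, and let $P$ have columns $\sum f_i\lambda^i$ and $\sum g_i\lambda^i$. Then
$$N=\begin{bmatrix}1&\lambda&0\\0&1&\lambda\end{bmatrix},\qquad K=\begin{bmatrix}-\lambda^2&\lambda&-1\end{bmatrix},\qquad T=\begin{bmatrix}-\lambda^{-2}\\ \lambda^{-1}\end{bmatrix},$$
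$$M=\big[\,f_0+\lambda(f_1-g_0),\ \ g_0+\lambda f_2+\lambda^2f_3,\ \ g_1-f_2+\lambda(g_2-f_3)+\lambda^2g_3\,\big].$$

### 3.2. Backward errors

Write $\mathcal G(W)=\int W(x)^*W(x)$. For $0\le j\le d$, let $T^{(j)}$ consist of the terms of $T$ with powers $\ge-j$, and put
$$W_j=PT^{(j)}-\Pi_+(PT).$$

**Proposition 3.2.** *Let $S$ be an invertible $s\times s$ matrix with*
$$S^*S\succeq(d+1)\,\mathcal G(W_j)\qquad(0\le j\le d).\tag{3.2}$$
*Then $L=\left[\begin{smallmatrix}M\\SK\end{smallmatrix}\right]$ is a strong block minimal bases ℓ-ification of $P$. For every sufficiently small $\Delta L$ of grade $\ell$, there is a $\Delta P$ of grade $d$ with $\|\Delta P\|\le4\|\Delta L\|$ such that $L+\Delta L$ is a strong ℓ-ification of $P+\Delta P$. Their minimal indices are related as in Theorem 2.3.*

*Proof.* The first claim follows from Theorem 2.3 and Lemma 3.1(a). For $R=\sum_{j=0}^dR_j\lambda^j$, Lemma 3.1(b) gives $MX(S^{-1}R)=\sum_j\lambda^jW_jS^{-1}R_j$. By (3.2),
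$$\|MX(S^{-1}R)\|\le(d+1)^{-1/2}\sum_j\|R_j\|_F\le\|R\|.\tag{3.3}$$

Partition $\Delta L$ into $\Delta M$ and $\Delta K$. For small $\Delta K$, the linear equation
$$\widetilde N^T=N^T-X(S^{-1}\Delta K\,\widetilde N^T)$$
has a unique solution of grade $\epsilon$, and $\widetilde N\to N$ as $\Delta K\to0$. It satisfies $(SK+\Delta K)\widetilde N^T=0$. By openness, $SK+\Delta K$ and $\widetilde N$ are dual minimal bases with row degrees $\ell$ and $\epsilon$. Theorem 2.3 therefore applies with
$$\Delta P=(M+\Delta M)\widetilde N^T-P=\Delta M\widetilde N^T-MX(S^{-1}\Delta K\widetilde N^T).$$
By (3.3) and Lemma 3.1(d),
$$\|\Delta P\|\le\sqrt2\,\|\Delta L\,\widetilde N^T\|\le(\sqrt{12}+o(1))\|\Delta L\|.\qquad∎$$

**Theorem 3.3.** *Let $\sigma=2\sqrt{(d+1)rc}$. The affine map $P\mapsto L_P=\left[\begin{smallmatrix}M\\ \sigma K\end{smallmatrix}\right]$ gives a strong ℓ-ification of every $m\times n$ polynomial of grade $d$. If $\|P\|=1$, the conclusions of Proposition 3.2 hold and*
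$$\kappa(L_P,P)\le35\,\Gamma(n,d,\ell).$$

*Proof.* The first claim is Theorem 2.3. Let $\|P\|=1$. The Schur test bounds $\|T(x)\|_2$ and $\|T^{(j)}(x)\|_2$ by $\sqrt{rc}$ on $\mathbb T$. Hence $\|W_j\|\le2\sqrt{rc}$, and $S=\sigma I_s$ satisfies (3.2).

Using $d+1\le3d/2$, we get $\|\sigma K\|^2\le12\,d\,rc\,q=48\,\Gamma^2$. Also $\|M\|\le c+\sqrt{rc}\sqrt{3c}\le\frac52c\sqrt r$, so $\|M\|^2\le50\,\Gamma^2/(sd)\le25\,\Gamma^2$. Proposition 3.2 gives $\kappa\le4\sqrt{73}\,\Gamma<35\,\Gamma$. ∎

## 4. An inequality for minimal bases

In Section 3 the error was governed by $T$. This matrix expresses the difference between two left inverses of $N^T$, one regular at zero and one decaying at infinity. We now show that such a difference cannot be small, for any minimal basis with the stated degrees. The values $\|N(x)\|_F$ may vary greatly along $\mathbb T$, and the estimate must not depend on this variation.

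**Theorem 4.1.** *Let $N$ be an $n\times q$ minimal basis with all row degrees $\epsilon$, where $s\ell\le2n\epsilon$. Let $A$ be a $q\times q$ polynomial of grade $\ell$ with $AN^T=0$ and $\operatorname{rank}A(x)=s$ on $\mathbb T$. Let $\tau\ge1$ be an integer with*
$$4(\tau-1)\min\{n,s\}\le n\epsilon.\tag{4.1}$$
*Suppose that $F_+$ and $F_-$ are Laurent polynomials with $F_\pm N^T=I_n$, that $F_+$ has only powers $>-\tau$, and that $F_-$ has only powers $<\tau-\epsilon$. With $\dagger$ denoting the pseudoinverse, put*
$$Z(x)=(F_+(x)-F_-(x))A(x)^\dagger,\qquad\omega=\max_{x\in\mathbb T}\|N(x)\|_F\|Z(x)\|_F.$$
*Then*
$$\omega\,\|A\|\ge\big(\max\{n,s\}/8\big)^{3/2}.$$

*Proof.* The function $Z$ is continuous because $A$ has constant rank. Since $\ker A(x)$ is the range of $N(x)^T$, we have $ZA=F_+-F_-$ on $\mathbb T$. For $f\in L^2(\mathbb T,\mathbb C^n)$ define
$$\mathcal Bf=A\,\Pi_+(N^Tf)=-A\,\Pi_-(N^Tf).$$
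The two expressions show that $\mathcal Bf$ is a polynomial of degree less than $\ell$.

Let $\mathcal H$ be the space of $\mathbb C^n$-valued Laurent polynomials with powers $-\epsilon,\dots,-1$, and let $\Pi_{\mathcal H}$ be the orthogonal projection onto it. The operator $\mathcal B$ annihilates all other powers, so $\mathcal B=\mathcal B\Pi_{\mathcal H}$.

**Step 1: a large eigenspace.** For $h\in\mathcal H$ put $y_\pm=\Pi_\pm(N^Th)$. Then $F_-y_+=h-F_-y_-$, and hence
$$\Pi_{\mathcal H}(Z\mathcal Bh)=-h+\Pi_{\mathcal H}(F_+y_+)+\Pi_{\mathcal H}(F_-y_-).\tag{4.2}$$
We claim that each of the last two terms, as a linear function of $h$, has rank at most $(\tau-1)\min\{n,s\}$.

Consider $y\mapsto\Pi_{\mathcal H}(F_+y)$ on $\mathbb C[\lambda]^q$. Its values involve at most $\tau-1$ powers, so its rank is at most $n(\tau-1)$. It vanishes on $\lambda^{\tau-1}\mathbb C[\lambda]^q+N^T\mathbb C[\lambda]^n$. This subspace has codimension $s(\tau-1)$, because $N(0)$ has rank $n$.

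Next consider $y\mapsto\Pi_{\mathcal H}(F_-y)$ on Laurent polynomials with only negative powers. Its values involve only the powers $-\epsilon,\dots,\tau-2-\epsilon$. It vanishes if $y$ has only powers $\le-\tau$, and also if $y=N^Tg$ where $g$ has only powers $<-\epsilon$. These vectors span a subspace of codimension $s(\tau-1)$, because the leading coefficient of $N$ has rank $n$. The claim follows.

By (4.1), the last two terms of (4.2) vanish on a subspace $\mathcal H_0$ of dimension at least $n\epsilon/2$. Equation (4.2) shows that $\mathcal B$ is injective on $\mathcal H_0$. Thus $\mathcal Y=\mathcal B\mathcal H_0$ satisfies
$$\dim\mathcal Y\ge n\epsilon/2,\qquad\mathcal B(ZY)=-Y\quad(Y\in\mathcal Y).\tag{4.3}$$
We factor this identity in two ways.

**Step 2: the bound in terms of $s$.** Put $\nu(x)=\|N(x)\|_F>0$ and define three operators.

- $\mathcal A_3Y=\nu ZY$, on vector polynomials of degree less than $\ell$.
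- $\mathcal A_2f$ is the part of $N^Tf/\nu$ with powers $-\ell,\dots,-1$.
- $\mathcal A_1y=\Pi_+(Ay)$, on vectors with powers $-\ell,\dots,-1$.

Evaluating $\mathcal A_3$, $\mathcal A_2^*$ and $\mathcal A_1$ on monomial bases gives
$$\|\mathcal A_3\|_{\rm HS}^2\le\ell\omega^2,\qquad\|\mathcal A_2\|_{\rm HS}^2=\ell,\qquad\|\mathcal A_1\|_{\rm HS}^2\le\ell\|A\|^2.$$
We have $\mathcal A_1\mathcal A_2\mathcal A_3Y=-\mathcal B(ZY)=Y$ on $\mathcal Y$. By (2.1),
$$(\omega\|A\|)^{2/3}\ge\frac{n\epsilon}{2\ell}\ge\frac s4.\tag{4.4}$$

**Step 3: the bound in terms of $n$.** By the Fejér–Riesz theorem, there is a scalar polynomial $\varphi$ of degree at most $\epsilon$, without zeros in the closed unit disc, such that $|\varphi|=\nu$ on $\mathbb T$. The function $\Psi=N^T/\varphi$ is analytic on the closed disc. It satisfies $A\Psi=0$, and $\|\Psi(x)\|_F=1$ on $\mathbb T$. Therefore
$$\mathcal B(ZY)=A\,\Pi_+\big(\Psi\,\Pi_-(\varphi ZY)\big).\tag{4.5}$$

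Let $u_1,\dots,u_\epsilon$ be an orthonormal basis of $\{p/\varphi:\deg p<\epsilon\}\subset L^2(\mathbb T)$. After multiplication by $\varphi(\lambda)\varphi(\mu)$, the divided difference of $\Psi$ is a polynomial of degree less than $\epsilon$ in each variable. So there are $q\times n$ matrices $C_{ij}$ with
$$\frac{\Psi(\lambda)-\Psi(\mu)}{\lambda-\mu}=\sum_{i,j}u_i(\lambda)\,C_{ij}\,u_j(\mu).$$
Expanding $\Psi$ in its Taylor series gives
$$\Pi_+(\Psi\,\Pi_-f)=\sum_{i,j}u_i\,C_{ij}\int u_j(\mu)\,\mu f(\mu).\tag{4.6}$$
This identity also holds for scalar $f$. In that case it defines an operator of rank at most $\epsilon$, with values in matrix functions with the Frobenius norm. Its norm is at most one, since $\|\Psi(x)\|_F=1$. Its squared Hilbert–Schmidt norm is therefore
$$\sum_{i,j}\|C_{ij}\|_F^2\le\epsilon.$$

Let $E=\{x\in\mathbb T:\sum_i|u_i(x)|^2\le8\epsilon\}$. By Markov's inequality, $\mathbb T\setminus E$ has measure at most $1/8$. By (4.3), (4.5) and (4.6), the map $Y\mapsto-\mathbf 1_EY$ on $\mathcal Y$ is the composition of
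$$Y\mapsto\Big(\int u_j\,\mu\,\varphi ZY\Big)_j,\qquad\text{the block matrix }[C_{ij}],\qquad(y_i)_i\mapsto\mathbf 1_E\,A\sum_iu_iy_i.$$
The squared Hilbert–Schmidt norms of these maps are at most $\epsilon\omega^2$, $\epsilon$ and $8\epsilon\|A\|^2$, respectively.

It remains to bound the singular values $\sigma_k$ of $Y\mapsto\mathbf 1_EY$ from below. Evaluation at $x\in\mathbb T$ maps $\mathcal Y$ into the $s$-dimensional range of $A(x)$, with norm at most $\sqrt\ell$. An orthonormal basis $(Y_k)$ of $\mathcal Y$ thus satisfies $\sum_k\|Y_k(x)\|_2^2\le s\ell\le2n\epsilon$. Since $\sigma_k\le1$,
$$\sum_k\sigma_k^{2/3}\ge\sum_k\sigma_k^2=\dim\mathcal Y-\int_{\mathbb T\setminus E}\sum_k\|Y_k\|_2^2\ge\frac{n\epsilon}4 .$$
Now (2.1) gives $n\epsilon/4\le2\epsilon(\omega\|A\|)^{2/3}$, that is, $(\omega\|A\|)^{2/3}\ge n/8$. Together with (4.4), this proves the theorem. ∎

## 5. The lower bound for polynomial templates

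An arbitrary template need not display any minimal bases. We first find them in its value at $P=0$. Write
$$L_{tP}=A+t\,\Phi(P)+O(t^2),$$
where $\Phi$ is linear. Since $A$ is a strong ℓ-ification of the zero polynomial, it has rank $s$ everywhere and no finite or infinite elementary divisors.

**Lemma 5.1.** *For every polynomial template, the following statements hold.*

*(a) $\det L_P=c_0\det P$ for a constant $c_0\ne0$ independent of $P$.*

*(b) After possibly replacing the template by $P\mapsto L_{P^T}$, there are $n\times q$ minimal bases $N_1$ and $N_2$, with all row degrees $\epsilon$ and all row degrees $\eta$ respectively, such that*
$$\epsilon+\eta=d-\ell,\qquad AN_1^T=0,\qquad N_2A=0,\qquad N_2\Phi(P)N_1^T=P.$$

*(c) With this normalization and $P$ regular, $tL_{tP}^{-1}\to N_1^TP^{-1}N_2$ as $t\to0$, locally uniformly off the eigenvalues of $P$.*

*Proof.* **Part (a).** For regular $P$ we have $\det L_P=c(P)\det P$ with a scalar $c(P)\ne0$. Comparing constant and leading coefficients shows that $c(P)\det P_0$ and $c(P)\det P_d$ are polynomial functions of $P$. Since $\det P_0$ and $\det P_d$ are coprime, $c$ is a polynomial. Its zeros lie in the set $\det P_0=\det P_d=0$, which has codimension two. Hence $c$ is constant.

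**Part (b).** Let $N_1$ and $N_2$ be minimal bases of the right and left null spaces of $A$, written as rows, with row degrees $\epsilon_i$ and $\eta_j$. The Index Sum Theorem gives
$$\sum_i\epsilon_i+\sum_j\eta_j=s\ell=n(d-\ell).\tag{5.1}$$
Choose unimodular $U,V$ with $UAV=I_s\oplus0_n$. Two polynomial bases of the same space that have full rank everywhere differ by a unimodular factor. We may therefore take $N_2$ as the last $n$ rows of $U$, and $N_1^T$ as the last $n$ columns of $V$. With $\Theta(P)=N_2\Phi(P)N_1^T$,
$$UL_{tP}V=\begin{bmatrix}I_s+O(t)&O(t)\\O(t)&t\,\Theta(P)+O(t^2)\end{bmatrix}.\tag{5.2}$$
Part (a) now yields $\det\Theta(P)=c_1\det P$ with a constant $c_1\neq0$.

Fix $x\in\mathbb C$. We use the fact that if $\det(W+Y)=\det Y$ for all matrices $Y$, then $W=0$. It implies that $Y\mapsto\Theta(Y)(x)$ is injective on constant matrices, and hence bijective. If $P(x)=0$, then $\det(\Theta(P)(x)+\Theta(Y)(x))=\det\Theta(Y)(x)$ for all constant $Y$, so $\Theta(P)(x)=0$. As $x$ is arbitrary, $\Theta(\lambda^kY)=\lambda^k\Theta(Y)$ for $0\le k\le d$.

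For each pair $(j,i)$ there is a constant $Y$ with $\Theta(Y)_{ji}\ne0$. For every such $Y$, taking $k=d$ gives
$$d+\deg\Theta(Y)_{ji}\le\eta_j+\ell+\epsilon_i.$$
By (5.1), the right side has average $d$ over all pairs. It therefore always equals $d$. Thus the $\epsilon_i$ coincide, the $\eta_j$ coincide, and $\Theta(Y)$ is constant in $\lambda$.

By Frobenius' theorem [8], a linear map on square matrices that multiplies the determinant by a nonzero constant has the form $Y\mapsto EYF$ or $Y\mapsto EY^TF$, with $E,F$ invertible. We absorb $E$ and $F$ into the bases. In the second case we pass to $P\mapsto L_{P^T}$. This is a template because transposition preserves the Smith form of a square polynomial.

**Part (c).** Invert (5.2) using the Schur complement. ∎

**Theorem 5.2.** *Every polynomial template satisfies*
$$\sup\{\kappa(L_P,P):P\text{ regular},\ \|P\|=1\}\ge\frac{\Gamma(n,d,\ell)}{512}.$$

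*Proof.* Let $\rho$ be the supremum of $\|L_P\|\,\|R_{L_P}\|_2/\|R_P\|_2$ over all regular $P$ of unit norm and all their simple eigenvalues on $\mathbb T$. By Lemma 2.4, it suffices to prove $\sqrt{\ell/d}\,\rho\ge\Gamma/512$. We may assume that $\rho$ is finite.

The templates $P\mapsto L_{P^T}$ and $P\mapsto(L_{P^T})^T$ have the same $\rho$. The second one interchanges $N_1$ and $N_2$. We may therefore assume the normalization of Lemma 5.1(b), with $\epsilon\ge\eta$. Then $s\ell=n(\epsilon+\eta)\le2n\epsilon$.

**Step 1: passing from $\|P\|=1$ to $P=0$.** Let $\|P\|=1$, and let $x\in\mathbb T$ be a simple eigenvalue of the regular polynomial $P$. Suppose $e_1^TP(x)=0$ and $P(x)v=0$, with $\|v\|_2=1$. Then $R_P$ is a multiple of $ve_1^T$.

For $t\ne0$, the residue of $L_{tP}^{-1}$ at $x$ is the rank-one matrix
$$R(t)=\frac{\operatorname{adj}L_{tP}(x)}{c_0\,t^n(\det P)'(x)},$$
which is a Laurent polynomial in $t$. Lemma 5.1(c) gives $tR(t)\to N_1(x)^TR_PN_2(x)$. Since $R(t)L_{tP}(x)=0$, it follows that
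$$R(t)A(x)\to-N_1(x)^TR_PN_2(x)\Phi(P)(x)\qquad(t\to0).$$
Hence $R(t)A(x)A(x)^\dagger$ is a polynomial in $t$. Its norm is at most $\|R(t)\|_2$, because $A(x)A(x)^\dagger$ is an orthogonal projection.

Apply the maximum principle on $|t|\le1$ to the tensor product of this polynomial with the coefficient vector of $L_{tP}$. On $|t|=1$ the product has Euclidean norm at most $\rho\|R_P\|_2$. At $t=0$ we obtain
$$\|A\|\;\|N_1(x)^Tv\|_2\;\|e_1^TN_2(x)\Phi(P)(x)A(x)^\dagger\|_2\le\rho\,\|P\|.\tag{5.3}$$
Both sides are homogeneous and continuous in $P$. The polynomials with $(\det P)'(x)\neq0$ are dense in the linear space $\{P:e_1^TP(x)=0,\ P(x)v=0\}$. Thus (5.3) holds on that whole space.

For a $1\times n$ polynomial $p$ of grade $d$, put $b(p)=e_1^TN_2\Phi(e_1p)$. This row is linear in $p$, has grade $\ell+\eta=d-\epsilon$, and satisfies $b(p)N_1^T=p$. If $p(x)=0$, then (5.3) applies to $P=e_1p$ with every unit $v$. So
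$$\|A\|\;\|N_1(x)\|_2\;\|b(p)(x)A(x)^\dagger\|_2\le\rho\,\|p\|.\tag{5.4}$$

**Step 2: choosing the test polynomials.** For $0\le k\le d$, let $F_k$ be the $n\times q$ matrix whose $i$th row is $\lambda^{-k}b(\lambda^ke_i^T)$. Then $F_kN_1^T=I_n$, and the powers of $F_k$ lie between $-k$ and $d-\epsilon-k$. Set $\tau=\lfloor d/16\rfloor+1$ and
$$F_+=\frac1\tau\sum_{k=0}^{\tau-1}F_k,\qquad F_-=\frac1\tau\sum_{k=d-\tau+1}^{d}F_k.$$
The two ranges of summation are disjoint. Condition (4.1) holds because
$$\min\{n,s\}\le\frac{2ns}{n+s}=\frac{2n(d-\ell)}{d}\le\frac{4n\epsilon}d.$$
Thus $A$, $N_1$ and $F_\pm$ satisfy the hypotheses of Theorem 4.1.

Given $x\in\mathbb T$ and a unit row vector $a$, take
$$p(\lambda)=\frac1\tau\Big(\sum_{k=0}^{\tau-1}(\lambda/x)^k-\sum_{k=d-\tau+1}^d(\lambda/x)^k\Big)a.$$
Then $p(x)=0$, $\|p\|^2=2/\tau\le32/d$, and $b(p)(x)=a\,(F_+(x)-F_-(x))$. In the notation of Theorem 4.1, inequality (5.4) gives
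$$\|A\|\,\|N_1(x)\|_2\,\|Z(x)\|_2\le\rho\sqrt{32/d}\qquad(x\in\mathbb T).$$

**Step 3: applying Theorem 4.1.** The ranks of $N_1(x)$ and $Z(x)$ are at most $n$ and $\min\{n,s\}$. Therefore
$$\big(\max\{n,s\}/8\big)^{3/2}\le\omega\|A\|\le\rho\sqrt{32\,n\min\{n,s\}/d}.$$
Since $\min\{n,s\}\max\{n,s\}=ns$ and $\max\{n,s\}\ge q/2$,
$$\sqrt{\frac\ell d}\,\rho\ge\frac{\sqrt\ell\,\max\{n,s\}^2}{128\,n\sqrt s}\ge\frac{\sqrt\ell\,q^2}{512\,n\sqrt s}=\frac\Gamma{512}.\qquad∎$$

**Corollary 5.3.** *For all $1\le\ell<d$ with $\ell\mid nd$,*
$$\frac1{512}\,\frac{\sqrt n\,d^2}{\ell\sqrt{d-\ell}}\ \le\ \inf_{\text{polynomial templates}}\ \sup_{\|P\|=1}\kappa(L_P,P)\ \le\ 35\,\frac{\sqrt n\,d^2}{\ell\sqrt{d-\ell}}.$$

## 6. Arbitrary strong ℓ-ifications

### 6.1. A bound independent of the size

The proof of Theorem 5.2 uses the maximum principle, so it does not cover scalings built from Gram matrices of the data. Such scalings can do better. The dyadic decomposition below is the classical device from the Rademacher–Menshov inequality.

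**Theorem 6.1.** *Let $h=\lceil\log_2(d/\gcd(d,\ell))\rceil$. Every nonzero $m\times n$ polynomial $P$ of grade $d$ has a strong block minimal bases ℓ-ification $L$ that satisfies the conclusions of Proposition 3.2 and*
$$\kappa(L,P)\le22\,(h+1)\,\frac{d^{3/2}}{\sqrt{\ell(d-\ell)}}=22\,(h+1)\,\frac{\Gamma}{\sqrt q}.$$

*Proof.* We use the notation of Section 3 and assume $\|P\|=1$. Let $D$ be a diagonal matrix of independent uniform signs. We apply the construction to $PD$. This amounts to replacing $N$ by $DN$, and changes no norms or minimal indices.

Write $T=\sum_{i=1}^{2^h-1}T_i\lambda^{-\gamma i}$. For each $0\le k<h$, partition $\{1,\dots,2^h\}$ into consecutive intervals of length $2^k$. For each interval $J$ so obtained, let $T_J$ be the part of $T$ with $i\in J$. By binary expansion, every $T^{(j)}$ is a sum of at most $h$ distinct matrices $T_J$. The Cauchy–Schwarz inequality then shows that (3.2) holds for $PD$ if
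$$S^*S=(d+1)(h+1)\Big(\mathcal G(\Pi_+(PDT))+\sum_J\mathcal G(PDT_J)+\tfrac1sI_s\Big).$$

For any fixed Laurent polynomial $W$ with $n$ rows,
$$\mathbb E\,\|PDW\|^2=\sum_a\int\|P(x)e_a\|_2^2\,\|e_a^TW(x)\|_2^2 .$$
Lemma 3.1(c) therefore gives
$$\mathbb E\|PDG_+\|^2\le c,\qquad\mathbb E\|PDT\|^2\le r,\qquad\sum_J\mathbb E\|PDT_J\|^2\le hr.$$
Since $r>2$, $h\ge1$ and $d\ge2$, it follows that
$$\mathbb E\|S\|_F^2\le(d+1)(h+1)\big((h+1)r+1\big)\le2d(h+1)^2r,\qquad\mathbb E\|M\|^2\le2c+6rc\le7rc.$$
Using $\|SK\|^2\le3c\|S\|_F^2$, we get $\mathbb E\|L\|^2\le7d(h+1)^2rc$. Some choice of $D$ satisfies this bound. For that choice, Proposition 3.2 gives $\kappa\le4\|L\|$, and the claim follows from $8\sqrt7<22$. ∎

### 6.2. Lower bounds for every ℓ-ification

The next result makes no assumption on how $L$ is obtained.

**Theorem 6.2.** *The following statements hold.*

*(a) Let $p(\lambda)=(\lambda-1-d^{-1/2})(1+\lambda+\dots+\lambda^{d-1})$. Every strong ℓ-ification $L$ of $P=pI_n$ satisfies*
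$$\kappa(L,P)\ge\max\Big\{\frac{d^{\,1-\ell/(2d)}}{5\sqrt\ell},\ \frac{d}{100\,\ell}\ln\frac d\ell\Big\}.$$

*(b) If $\ell\ge6d/7$, every strong ℓ-ification $L$ of $P=(\lambda^d-1)I_n$ satisfies*
$$\kappa(L,P)\ge\sqrt{\frac{d}{8(d-\ell)}}.$$

*Proof.* **Part (a).** We have $\|p\|^2<5$, $|p(0)|>1$ and $|p(1)|=\sqrt d$. Multiplying $L$ by a scalar does not change $\kappa$, so we assume $\det L=p^n$. Put $Y=L(1)^{-1}$ and $\alpha=\sqrt\ell\,\|L\|\,\|Y\|_F$. Consider the perturbation
$$\Delta L=\delta\,\ell^{-1/2}(\lambda+\dots+\lambda^\ell)\,Y^*/\|Y\|_F,$$
which has norm $\delta$.

If $\kappa$ is finite, we need only consider admissible $\Delta P=O(\delta)$. The ratio of the determinants at $1$ and at $0$ is the same for $L+\Delta L$ and for $P+\Delta P$. Up to terms $O(\delta^2)$, this gives
$$\delta\sqrt\ell\,\|Y\|_F=\Big|\frac{\operatorname{tr}\Delta P(1)}{p(1)}-\frac{\operatorname{tr}\Delta P(0)}{p(0)}\Big|\le\sqrt n\Big(\sqrt{\tfrac{d+1}d}+1\Big)\|\Delta P\|\le\sqrt{5n}\,\|\Delta P\|.$$
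Hence $\kappa\ge\alpha/(5n)$. We bound $\alpha$ from below in two ways.

The arithmetic–geometric mean inequality for singular values gives
$$\|L\|\ge\|L(0)\|_F\ge\sqrt q,\qquad\|Y\|_F\ge\sqrt q\,|p(1)|^{-n/q}.$$
So $\alpha\ge q\sqrt\ell\,d^{-\ell/(2d)}$, which proves the first bound.

For the second, write $YL(1+z/\ell)=I_q+\sum_{i=1}^\ell Q_iz^i$. Here $Q_i=Y\sum_{j\ge i}\binom ji\ell^{-i}L_j$, so $Q_i$ has trace norm at most $\alpha/i!$. Let $C$ be the block companion matrix of $\mu^\ell I_q+\sum_iQ_i\mu^{\ell-i}$. It is the sum of a block shift, of norm at most one, and a matrix of trace norm at most $(e-1)\alpha$.

Put $k=d/\ell$ and $J=\lceil k\rceil-1$. For $1\le j\le J$, the number $1/(\ell(e^{2\pi\mathrm ij/d}-1))$ is an eigenvalue of $C$ of multiplicity $n$, and its modulus is at least $k/(2\pi j)$. By Weyl's inequality [9, §3.3], the sum of these $nJ\le q$ moduli is at most the sum of the $nJ$ largest singular values of $C$. Thus
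$$\frac q{2\pi}\ln k\le q+(e-1)\alpha.$$
Also $q=\operatorname{tr}(YL(1))\le\sqrt2\,\alpha$. Therefore $\alpha\ge(q\ln k)/20$, which proves the second bound.

**Part (b).** By the Smith form of $L$, the matrix $B=(\lambda^d-1)L^{-1}$ is a polynomial, and it has rank $n$ at each $d$th root of unity. Its degree is at most $d-\ell$, since the leading coefficient of $L$ is invertible. Let $\theta$ be the maximum of $\|B(x)\|_2$ over the $d$th roots of unity. Lemma 2.4 gives
$$\kappa\ge\sqrt{\ell/d}\;\|L\|\,\theta/\sqrt{2n}.$$

Bernstein's inequality states that $\max_{\mathbb T}\|B'\|_2\le(d-\ell)\max_{\mathbb T}\|B\|_2$. Every point of $\mathbb T$ is within arc length $\pi/d$ of a $d$th root of unity, and $\pi(d-\ell)/d<1/2$. Hence $\max_{\mathbb T}\|B\|_2\le2\theta$.

Differentiate $BL=(\lambda^d-1)I_q$ at a root $x$. For $y^*$ in the $s$-dimensional left null space of $B(x)$, we get $y^*B'(x)L(x)=dx^{d-1}y^*$. Thus
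$$d\sqrt s\le\|B'(x)L(x)\|_F\le2(d-\ell)\,\theta\,\|L(x)\|_F.$$
Since $\ell<d$, the mean of $\|L(x)\|_F^2$ over the roots equals $\|L\|^2$. So $\|L\|\theta\ge d\sqrt s/(2(d-\ell))$. Substituting $s=n(d-\ell)/\ell$ finishes the proof. ∎

Theorems 6.1 and 6.2(a) have the following consequence.

**Corollary 6.3.** *Let $d\ge2\ell$, and let $\kappa_*=\sup_P\inf_L\kappa(L,P)$. Here $P$ ranges over the nonzero $n\times n$ polynomials of grade $d$, and $L$ over all strong ℓ-ifications of $P$.*

*(a) $\kappa_*$ has order $d\ln d$, with constants depending only on $\ell$.*

*(b) If $\ell\ln d\le d$, then $c_1d/\sqrt\ell\le\kappa_*\le c_2\,d\ln d/\sqrt\ell$, with absolute constants $c_1,c_2>0$.*

## 7. Conclusions

For complex square matrix polynomials, we have determined up to absolute constants the least worst-case amplification of small backward errors among polynomial constructions of strong ℓ-ifications. The result holds for every admissible $\ell$, whether or not it divides $d$. The optimal order is attained inside the family of [6], with a single zigzag minimal basis block. A second such block, or any other polynomial formula, can gain at most a constant factor.

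Adapting the bases to the data removes the dependence on the size. For that larger class of constructions our bounds match in order when $\ell$ is fixed. They differ by at most a logarithm when $d\ge\max\{2\ell,\ell\ln d\}$, and a larger gap remains when $\ell$ is comparable with $d$. We have not addressed lower bounds for rectangular polynomials or the largest admissible size of the perturbations.
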